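\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathbb A}
\newcommand{\B}{\mathbb B}
\newcommand{\Lor}{\mathbb L}
\newcommand{\Q}{\mathcal Q}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{{\rm D}}
\newcommand{\mon}{{\rm m}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\car}{car}

\begin{document}

\title{On the number of scenarios in efficiency conditions for vector
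optimization problems with uncertain cone constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many realizations (scenarios) of the uncertain parameter
must appear in a multiplier rule for a robust vector optimization problem. The
constraint is defined by a cone in $\R^p$ and depends affinely on a parameter in
the unit ball of $\ell_q^d$. For every non-polyhedral semialgebraic cone, the
number of scenarios stays bounded as $d\to\infty$ if and only if the conjugate
exponent $r$ of $q$ is an even integer, that is, $q\in\{2,4/3,6/5,\dots\}$. For
all other $q$ it grows linearly in $d$. In the even case $\binom{p+r-1}{r}-1$
scenarios suffice for every cone, even with infinite-dimensional decisions and
parameters, and this bound is attained for each $p\ge3$. For second-order and
semidefinite cones and large $d$, the number is shown to equal the
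Carath\'eodory number of a truncated moment problem. Finally, among real-analytic
norms, those leading to dimension-free bounds are characterized by functional
dependence on finitely many polynomials.
\end{abstract}

\noindent{\bf Keywords:} Vector optimization problem; robust approach; multiplier
rule; fan; scenario; Carath\'eodory number; truncated moment problem.

\section{Introduction}

Let $f:\X\to\Y$ be a mapping between real Banach spaces, where $\Y$ is ordered by
a convex cone $K\ne\Y$ with nonempty interior, and let $S\subseteq\X$ be closed
and convex. The subject of this paper is the robust vector optimization problem
$$
 {\rm Min}_K\, f(x)\quad\hbox{with $x\in S$ subject to}\quad
 g(\omega,x)\in C,\ \ \forall\omega\in\Omega. \leqno(\mathcal P)
$$
Throughout, $p\ge2$ and $C\ne\R^p$ is a closed convex cone in $\R^p$ with nonempty
interior. The elements of the uncertainty set $\Omega$ are called scenarios. A
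feasible point $\bar x$ is a local weakly efficient (w-eff.) solution if no
feasible $x$ near $\bar x$ satisfies $f(x)\in f(\bar x)-\inte K$.

This treatment of uncertainty goes back to Soyster \cite{Soys73} and to Ben-Tal
and Nemirovski \cite{BenNem98}. Uderzo \cite{Uder21} writes the constraint as the
set-valued inclusion $G(x)=g(\Omega,x)\subseteq C$ and approximates $G$ by a fan
$x\mapsto\{\Lambda x:\Lambda\in\mathcal G\}$, where $\mathcal G$ is a convex bundle
of linear operators. When $\mathcal G$ is a polytope, he obtains a multiplier rule
with one multiplier for each generator of $\mathcal G$
\cite[Theorem 4.4 and Corollary 4.5]{Uder21}. However, box uncertainty may produce
exponentially many generators, and ellipsoidal uncertainty infinitely many. This
raises the following question: {\it how many members of the bundle does a
multiplier rule really need, and when can their number be bounded in terms of the
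cone alone?}

Three kinds of bounds are available. For a system of $p$ scalar inequalities with
convex uncertainty, one scenario per inequality suffices (see
\cite{BecBen09,JeyLi10}, and \cite{KurLee12} for vector problems). This covers
polyhedral cones, with the number of facets as a bound. If $\X=\R^n$, an argument
of John \cite{John48} gives $n$ scenarios (see \cite{OkHaFu12} for cone
constraints). If $g$ is affine in a parameter $\omega\in\R^d$, Carath\'eodory's
theorem gives $p(d+1)$ scenarios; the same bound is proved in
\cite[Proposition 3]{ZGSGL15} for the support constraints of scenario programs.
For a non-polyhedral cone, each of these bounds is either infinite or grows with
the size of the problem.

Here the question is answered for constraints that are affine in $\omega$, with
$\Omega$ the unit ball $\B_q^d$ of $\ell_q^d$. Let $\kappa(\Omega,C)$ be the number
of scenarios needed in the worst case (Definition \ref{def:kappa}), and let
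$1/q+1/r=1$. The answer depends on the arithmetic nature of $r$. For every
non-polyhedral semialgebraic cone $C$, Theorem \ref{thm:dich} shows that
$$
 \sup_{d}\kappa(\B_q^d,C)<+\infty
 \quad\Longleftrightarrow\quad r\in\{2,4,6,\dots\},
$$
and that in all other cases $\kappa(\B_q^d,C)$ is of order $d$. For even $r$ and
$p\ge3$, the best bound valid for all cones in $\R^p$ is $\binom{p+r-1}{r}-1$. For
second-order and semidefinite cones the number is identified with the
Carath\'eodory number of a moment problem. For instance, under ellipsoidal
uncertainty of large dimension, a second-order cone constraint in $\R^p$ needs
exactly $p$ scenarios, while an $n\times n$ matrix inequality needs
$(1+o(1))n^4/24$.

The number $\kappa$ is the maximal length of a decomposition in a tensor product
of two cones. Such lengths have been studied for nuclear operators by
Pe\l czy\'nski and Tomczak-Jaegermann \cite{PelTom88}, who showed that
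Carath\'eodory's bound can be attained, and for separable quantum states in
\cite{CheDjo13}. The product of two second-order cones was investigated by
Hildebrand \cite{Hild05}. The exceptional role of even exponents is classical in
the isometric theory of $L_r$ (see \cite{Neym84,Rezn92}). The fact that the duality
mapping of $L_r$ is then polynomial, and so sends finite-dimensional subspaces
into finite-dimensional ones, was recently used in \cite[Section 4]{ADGJR26} to
construct tensors that do not attain their projective norm. The same fact
underlies the upper bounds below. The dichotomy and the identification with moment
problems appear to be new.

The paper is arranged as follows. Section \ref{s2} defines $\kappa$ and reduces
its computation to a question about a cone of multipliers. Section \ref{s3}
establishes the dimension-free multiplier rule. Section \ref{s4} contains the lower
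bounds, the exact values and the dichotomy. Section \ref{s5} shows that, among
analytic norms, polynomials are the only source of dimension-free bounds.

The following notation is used. The Euclidean norm is $|\cdot|$, the space of
bounded linear operators is $\mathcal L(\cdot,\cdot)$, and $\D$ denotes the
Fr\'echet derivative. The positive dual of a cone $W$ is $W^\oplus$, and
${\rm N}(S;\bar x)$ is the normal cone of convex analysis. The set $\cone W$
consists of all finite nonnegative combinations of elements of $W$. The
second-order cone is $\Lor^p=\{(t,y)\in\R\times\R^{p-1}:|y|\le t\}$, and
$\mathbb S^n_+$ is the cone of positive semidefinite real symmetric $n\times n$
matrices. The exponents $q,r\in[1,+\infty]$ are always conjugate. For an integer
$r$, the space of forms of degree $r$ on $\R^p$ is $\mathcal H_r$, its dimension is
$N_r=\binom{p+r-1}{r}$, and $\mon_r(c)\in\R^{N_r}$ is the vector of all monomials of
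degree $r$ in $c\in\R^p$.

\section{Basic tools of analysis}\label{s2}

From now on, $\E\neq\{0\}$ is a real Banach space and $\Omega$ is the closed unit
ball of $\E^*$. Thus $\Omega=\B_q^d$ corresponds to $\E=\ell_r^d$. Put
$\A=\R^p\times\mathcal L(\R^p,\E)$, with the norm $|b|+\|A\|$. Each $a=(b,A)\in\A$
is regarded as the affine mapping $a(\omega)=b-A^*\omega$ from $\Omega$ to $\R^p$.
The constraints considered are those of the form
$$
 g(\omega,x)=\Gamma(x)(\omega),\qquad \Gamma:\X\to\A .
$$
If $\Gamma$ is differentiable at $\bar x$, put $\Lambda_\omega=\D_xg(\omega,\bar x)$.
The fan generated by the convex bundle $\{\Lambda_\omega:\omega\in\Omega\}$ is then
an outer prederivative of $G$ at $\bar x$, as in \cite{Uder21}.

\begin{definition}[Scenario number]\label{def:kappa}
A local w-eff.\ solution $\bar x$ to $(\mathcal P)$ is {\it qualified} if $f$ and
$\Gamma$ are Fr\'echet differentiable at $\bar x$ and Robinson's condition holds:
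\begin{equation}\label{eq:cq}
 \exists x_0\in S:\quad g(\omega,\bar x)+\Lambda_\omega(x_0-\bar x)\in\inte C,
 \quad\forall\omega\in\Omega .
\end{equation}
It satisfies the {\it multiplier rule with $k$ scenarios} if there exist
$y^*\in K^\oplus\setminus\{0\}$, $\omega_1,\dots,\omega_k\in\Omega$ and
$c_1,\dots,c_k\in C^\oplus$ such that
\begin{equation}\label{eq:rule}
 0\in\D f(\bar x)^*y^*-\sum_{i=1}^k\Lambda_{\omega_i}^*c_i+{\rm N}(S;\bar x),
 \qquad \langle c_i,g(\omega_i,\bar x)\rangle=0\quad\forall i .
\end{equation}
The {\it scenario number} $\kappa(\Omega,C)$ is the least $k$ such that this rule
holds at every qualified solution, whatever $\X,\Y,K,S,f$ and $\Gamma$ are. It is
$+\infty$ if there is no such $k$.
\end{definition}

Write $P=C^\oplus$ and fix a unit vector $e\in\inte C$. A compact set
$\Sigma\subseteq P\setminus\{0\}$ with $\cone\Sigma=P$ is called a {\it generating
set}. The base $\{c\in P:\langle e,c\rangle=1\}$ is one. Define
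\begin{align*}
 \Q&=\{a\in\A: a(\Omega)\subseteq C\}
   =\{(b,A):\|Ac\|\le\langle b,c\rangle,\ \forall c\in P\},\\
 \Q_0&=\{a\in\A: a(\Omega)\subseteq\inte C\}
   =\{(b,A):\|Ac\|<\langle b,c\rangle,\ \forall c\in P\setminus\{0\}\}.
\end{align*}
In both cases it suffices to test the inequality on a generating set. Hence
$\Q_0$ is open and convex, it contains $(e,0)$, and its closure is the convex cone
$\Q$. For $\omega\in\Omega$ and $c\in P$, define $[\omega,c]\in\A^*$ by
$$
 [\omega,c](b,A)=\langle b,c\rangle-\langle\omega,Ac\rangle .
$$
This functional can be identified with the tensor $(1,\omega)\otimes c$. Let
$\M=\Q^\oplus$, and let $\M_k\subseteq\M$ be the set of all sums of $k$ functionals
$[\omega,c]$, where $c=0$ is allowed.

\begin{lemma}\label{lem:closed}
Each $\M_k$ is norm closed. If $\dim\E=d<\infty$, then $\M=\M_{p(d+1)}$.
\end{lemma}

\begin{proof}
Let $T_n=\sum_{i=1}^k[\omega_{i,n},c_{i,n}]$ converge to $T$. The numbers
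$T_n(e,0)=\sum_i\langle e,c_{i,n}\rangle$ are bounded, hence so are the $c_{i,n}$.
Along a subnet, $c_{i,n}\to c_i\in P$ and $\omega_{i,n}\to\omega_i\in\Omega$ in the
weak$^*$ topology. Since $Ac_{i,n}\to Ac_i$ in norm for each $A$, one obtains
$T=\sum_i[\omega_i,c_i]$.

If $\dim\E=d$, Carath\'eodory's theorem gives $\bigcup_k\M_k=\M_{p(d+1)}$. This is
a closed convex cone whose dual is $\Q$, so it equals $\M$.
\end{proof}

\begin{proposition}\label{pro:red}
One has $\kappa(\Omega,C)\le k$ if and only if $\M=\M_k$.
\end{proposition}

\begin{proof}
Suppose that $\M=\M_k$ and let $\bar x$ be a qualified solution. No
$v\in S-\bar x$ satisfies both $\D f(\bar x)v\in-\inte K$ and
$\Gamma(\bar x)+\D\Gamma(\bar x)v\in\Q_0$. Otherwise, for small $t>0$ one would have
$f(\bar x+tv)\in f(\bar x)-\inte K$ and
$$
 \Gamma(\bar x+tv)=(1-t)\Gamma(\bar x)
 +t\big(\Gamma(\bar x)+\D\Gamma(\bar x)v+o(1)\big)\in\Q,
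$$
against weak efficiency. Separation from the open convex cone
$(-\inte K)\times\Q_0$ yields $y^*\in K^\oplus$ and $T\in\M$, not both zero, such that
\begin{equation}\label{eq:sep}
 \langle y^*,\D f(\bar x)v\rangle-T\big(\Gamma(\bar x)+\D\Gamma(\bar x)v\big)\ge0,
 \quad\forall v\in S-\bar x .
\end{equation}
A nonzero element of $\M$ is positive on $\Q_0$, so (\ref{eq:cq}) forces
$y^*\ne0$. Write $T=\sum_{i=1}^k[\omega_i,c_i]$. Taking $v=0$ shows that the
nonnegative numbers $\langle c_i,g(\omega_i,\bar x)\rangle$ all vanish. Then
(\ref{eq:sep}) becomes the inclusion in (\ref{eq:rule}).

Conversely, given $T\in\M$, consider the {\it test problem} with $\X=S=\A$,
$\Gamma$ the identity, $\Y=\R$, $K=[0,+\infty)$ and $f=T$. Its feasible region is
$\Q$, so $\bar x=0$ is a solution, and (\ref{eq:cq}) holds with $x_0=(e,0)$. The
inclusion in (\ref{eq:rule}) reads $y^*T=\sum_{i=1}^k[\omega_i,c_i]$ with $y^*>0$.
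Thus $T\in\M_k$.
\end{proof}

\begin{remark}
(i) In the test problem $G$ is itself a Lipschitz fan and the complementarity
conditions are void. Moreover, $G(x+t(e,0))=G(x)+te$, which shows that $G$ is
metrically $C$-increasing in the sense of \cite[Definition 3.6]{Uder21}. So all the
lower bounds below remain valid under that constraint qualification, and for rules
without complementarity.

(ii) Suppose that $f$ is $K$-convex and each $g(\omega,\cdot)$ is $C$-concave. Then
(\ref{eq:rule}) says that $\bar x$ minimizes the convex function
$\langle y^*,f(\cdot)\rangle-\sum_i\langle c_i,g(\omega_i,\cdot)\rangle$ over $S$.
Hence $\bar x$ remains w-eff.\ when $\Omega$ is replaced by
$\{\omega_1,\dots,\omega_k\}$.
\end{remark}

For a subset $W$ of a vector space, the {\it Carath\'eodory number} $\car W$ is the
least $k$ such that each element of $\cone W$ is a nonnegative combination of at
most $k$ elements of $W$. For a compact set $\Sigma\subseteq\R^p$ put
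$$
 \gamma_r(\Sigma)=\car\mon_r(\Sigma).
$$
This is the number of atoms needed, in the worst case, to reproduce the moments of
degree $r$ of a positive measure on $\Sigma$.

\begin{remark}\label{rem:car}
The following standard facts will be used (cf.\ \cite[Section 2.1]{DioKum21}).

(i) One has $\car W\le\dim\spn W$. Equality holds if $W$ is finite, because
$\cone W$ cannot be covered by finitely many proper subspaces of $\spn W$.

(ii) A linear mapping does not increase $\car W$, and an injective one preserves it.

(iii) If a linear functional $\xi$ is nonnegative on $W$, then
$\car(W\cap\ker\xi)\le\car W$.
\end{remark}

\section{Weak efficiency conditions via a barrier method}\label{s3}

In this section $r$ is an even positive integer and $\|\cdot\|^r$ is assumed to be
Fr\'echet differentiable on $\E$. The duality mapping $J=\frac1r\D\|\cdot\|^r$ is then
continuous and homogeneous of degree $r-1$, with $\|J(u)\|=\|u\|^{r-1}$. For
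$c\in\R^p$ and $a=(b,A)\in\A$ put
$$
 \varphi_c(a)=\langle b,c\rangle^r-\|Ac\|^r,\qquad
 \Theta_a(c)=\tfrac1r\D\varphi_c(a)\in\A^*.
$$
Explicitly,
\begin{equation}\label{eq:theta}
 \Theta_a(c)(b',A')=\langle b,c\rangle^{r-1}\langle b',c\rangle
 -\langle J(Ac),A'c\rangle .
\end{equation}
If $a\in\Q_0$ and $c\in P\setminus\{0\}$, then
\begin{equation}\label{eq:theta1}
 \Theta_a(c)=\langle b,c\rangle^{r-1}
 \left[J\left(\frac{Ac}{\langle b,c\rangle}\right),c\right]\in\M_1 .
\end{equation}
In an arbitrary sum $\sum_i[\omega_i,c_i]$ the scenarios $\omega_i$ are unrelated to
the multipliers $c_i$. The next lemma shows that, up to a small error, they can all
be obtained from the multipliers through formula (\ref{eq:theta1}), with a single
$a$.

\begin{lemma}\label{lem:barrier}
Let $\Sigma$ be a generating set, let $T\in\M$ and let $\epsilon>0$. Then there
exist $a\in\Q_0$ and $T'\in\cone\Theta_a(\Sigma)$ such that $\|T-T'\|\le2\epsilon$.
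Consequently,
\begin{equation}\label{eq:upper}
 \kappa(\Omega,C)\le\sup_{a\in\Q_0}\car\Theta_a(\Sigma).
\end{equation}
\end{lemma}

\begin{proof}
For each $n\ge1$ choose a finite $1/n$-net $\Sigma_n\subseteq\Sigma$ of $\Sigma$, with
$O(n^p)$ elements. The functions $\varphi_c$, $c\in\Sigma$, are continuous and
nonnegative on $\Q$. Therefore
$$
 \Psi(a)=\sum_{n=1}^\infty\sum_{c\in\Sigma_n}\big(n\,\varphi_c(a)\big)^{-p-2}
 \in[0,+\infty]
$$
is lower semicontinuous on $\Q$.

If $a\in\Q\setminus\Q_0$, the function $c\mapsto\varphi_c(a)$ vanishes somewhere on
$\Sigma$. It is Lipschitz on $\Sigma$, say with constant $L>0$. So each $\Sigma_n$
contains a point with $n\varphi_c(a)\le L$, and $\Psi(a)=+\infty$.

Near a point $a\in\Q_0$, the functions $\varphi_c$ are bounded away from zero and
have bounded derivatives, uniformly in $c\in\Sigma$. Thus the series and its
termwise derivative are dominated there by a multiple of $\sum_n n^{-2}$. It follows
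that $\Psi$ is finite and Fr\'echet differentiable on $\Q_0$, with
\begin{equation}\label{eq:dpsi}
 -\D\Psi(a)=r(p+2)\sum_{n=1}^\infty\sum_{c\in\Sigma_n}
 n^{-p-2}\varphi_c(a)^{-p-3}\,\Theta_a(c).
\end{equation}

The function $T+\Psi$ is proper, nonnegative and lower semicontinuous on the
complete metric space $\Q$. By Ekeland's variational principle \cite{Ekel74}, some
point $a$ of its domain $\Q_0$ minimizes $T+\Psi+\epsilon\|\cdot-a\|$. As $\Q_0$ is
open, $\|T+\D\Psi(a)\|\le\epsilon$. A partial sum of (\ref{eq:dpsi}) gives $T'$.

If the supremum in (\ref{eq:upper}) is $k<+\infty$, then $T'\in\M_k$ by
(\ref{eq:theta1}). Letting $\epsilon\downarrow0$ and using Lemma \ref{lem:closed}, one
gets $T\in\M_k$. Proposition \ref{pro:red} then gives (\ref{eq:upper}).
\end{proof}

\begin{theorem}[Dimension-free multiplier rule]\label{thm:upper}
With reference to $(\mathcal P)$, suppose that:

(i) $\|\cdot\|^r$ is a continuous homogeneous polynomial on $\E$, of even degree $r$;

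(ii) $\Sigma$ is a generating set of $C^\oplus$.

\noindent Then every qualified local w-eff.\ solution satisfies the multiplier rule
with $\gamma_r(\Sigma)$ scenarios. In particular, for every cone $C$,
\begin{equation}\label{eq:univ}
 \kappa(\Omega,C)\le\binom{p+r-1}{r}-1 .
\end{equation}
\end{theorem}

\begin{proof}
By (i), $J$ is a homogeneous polynomial of degree $r-1$. Formula (\ref{eq:theta})
then shows that $c\mapsto\Theta_a(c)$ is a homogeneous polynomial of degree $r$ with
values in $\A^*$. Hence $\Theta_a(\Sigma)$ is a linear image of $\mon_r(\Sigma)$, and
(\ref{eq:upper}) gives $\kappa(\Omega,C)\le\gamma_r(\Sigma)$.

Now take $\Sigma=\{c\in P:\langle e,c\rangle=1\}$. The set $\mon_r(\Sigma)$ is compact
and connected. The equation $\langle e,c\rangle^r=1$ places it in an affine space of
dimension $N_r-1$. By the Fenchel--Bunt theorem \cite[Theorem A.1.3.7]{HirLem01},
each point in the convex hull of a connected subset of $\R^n$ is a convex
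combination of at most $n$ points of that subset. So $\gamma_r(\Sigma)\le N_r-1$.
\end{proof}

\begin{remark}
Hypothesis (i) holds with $r=2$ when $\Omega$ is the ball of a Hilbert space. It
also holds when $\Omega$ is the ball of $\ell_q^d$, of $L_q$, or of the Schatten
class of exponent $q$, provided that $r$ is even. No compactness in the norm
topology is needed, and no closure operation appears in the rule.
\end{remark}

\section{Lower bounds via contact sets}\label{s4}

All lower bounds are obtained by looking at the scenarios in which a suitable
affine image of $\Omega$ touches the boundary of $C$.

\begin{lemma}\label{lem:contact}
(i) Let $(b,A)\in\Q$ with $b\in\inte C$. Call $(\omega,c)\in\Omega\times P$ a contact
pair if $\langle b,c\rangle=\langle\omega,Ac\rangle=1$. Then
$$
 \kappa(\Omega,C)\ge\car\{[\omega,c]:(\omega,c)\hbox{ is a contact pair}\}.
$$
(ii) Let $1\le r<\infty$, $b\in\inte C$ and $h_1,\dots,h_d\in\R^p$ satisfy
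$\sum_j|\langle h_j,c\rangle|^r\le\langle b,c\rangle^r$ for all $c\in P$. Let $Z$ be the
set of those $c\in P$ for which both sides equal $1$. Then
$$
 \kappa(\B_q^d,C)\ge\car\big\{(|\langle h_j,c\rangle|^r)_{j=1}^d:c\in Z\big\}.
$$
If $r$ is even and the forms $\langle h_j,\cdot\rangle^r$ span $\mathcal H_r$, the
right-hand side equals $\gamma_r(Z)$.
\end{lemma}

\begin{proof}
(i) Let $W=\{[\omega,c]:\omega\in\Omega,\ c\in P,\ \langle b,c\rangle=1\}$. Every nonzero
element of $\M_1$ is a positive multiple of an element of $W$. Hence
$\car W\le\kappa(\Omega,C)$ by Proposition \ref{pro:red}. Now apply Remark
\ref{rem:car}(iii) to the evaluation at $(b,A)$.

(ii) Define $Ac=(\langle h_j,c\rangle)_j\in\ell_r^d$. The second components of the
contact pairs form the set $Z$. For each contact pair, equality holds in H\"older's
inequality, so $\omega_j\langle h_j,c\rangle=|\langle h_j,c\rangle|^r$ for all $j$. Let
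$A_j$ be obtained from $A$ by keeping only the $j$-th coordinate. The linear mapping
$T\mapsto(-T(0,A_j))_j$ sends $[\omega,c]$ to $(|\langle h_j,c\rangle|^r)_j$, and the
inequality follows from (i). Under the last assumption this vector is the image of
$\mon_r(c)$ under an injective linear mapping.
\end{proof}

\begin{theorem}[Exactness for even exponents]\label{thm:exact}
Let $r$ be an even integer.

(i) Suppose that $C^\oplus$ has a generating set
$\Sigma\subseteq\{c:|c|=\langle b,c\rangle=1\}$, for some $b\in\R^p$. Then
$\kappa(\B_q^d,C)=\gamma_r(\Sigma)$ for all $d\ge2N_r$.

(ii) For each $p\ge3$ there is a cone $C\subseteq\R^p$ such that
$\kappa(\B_q^d,C)=N_r-1$ for all $d\ge N_r$.
\end{theorem}

\begin{proof}
The upper bounds are given by Theorem \ref{thm:upper}. Larger values of $d$ are
handled by adding vectors $h_j=0$.

(i) The first step is a classical argument going back to Hilbert (see
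\cite{Rezn92}). The powers $\langle h,\cdot\rangle^r$ span $\mathcal H_r$, and $|\cdot|^r$
is a positive multiple of their average over the unit sphere. So every nonzero
linear functional that is nonnegative on all powers is positive at $|\cdot|^r$. This
means that $|\cdot|^r$ is interior to the cone generated by the powers. Subtract from
it a small positive multiple of the sum of $N_r$ powers forming a basis, and apply
Carath\'eodory's theorem to the remainder. This gives vectors $h_j$ whose powers span
$\mathcal H_r$ and satisfy
$$
 |c|^r=\sum_{j=1}^{2N_r}\langle h_j,c\rangle^r,\quad\forall c\in\R^p .
$$
By the hypothesis, $b\in\inte C$ and $|c|\le\langle b,c\rangle$ on $P$. By strict
convexity, the set $\{c\in P:\langle b,c\rangle=1\}=\conv\Sigma$ meets the unit sphere
exactly in $\Sigma$. Thus Lemma \ref{lem:contact}(ii) applies with $Z=\Sigma$.

(ii) Fix $b\ne0$ and a basis $\langle h_j,\cdot\rangle^r$, $j=1,\dots,N_r$, of
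$\mathcal H_r$. As the weights $w_j$ range over small positive numbers, the forms
$$
 F=\sum_j w_j\langle h_j,\cdot\rangle^r-\langle b,\cdot\rangle^r
$$
fill an open subset of $\mathcal H_r$. They are negative at $b$ and positive on
$b^\perp\setminus\{0\}$. A generic form in $p\ge3$ variables is irreducible, so the
weights can be chosen to make $F$ irreducible. After rescaling the $h_j$, assume
that all $w_j=1$.

An irreducible real polynomial that changes sign divides every polynomial vanishing
on its real zero set \cite[Theorem 4.5.1]{BoCoRo98}. Each real zero of $F$ is a
multiple of a point of $Z_0=\{c:F(c)=0,\ \langle b,c\rangle=1\}$. Hence the only
elements of $\mathcal H_r$ vanishing on $Z_0$ are the scalar multiples of $F$. It
follows that there is a set $Z\subseteq Z_0$ of $N_r-1$ points whose images under
$\mon_r$ are linearly independent.

Put $C=(\cone Z)^\oplus$. Then $b\in\inte C$ and $P=\cone Z$. The norm
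$(\sum_j\langle h_j,\cdot\rangle^r)^{1/r}$ is strictly convex. So it is at most $1$ on
$\conv Z$, with equality only on $Z$. Lemma \ref{lem:contact}(ii) gives
$\kappa(\B_q^d,C)\ge\gamma_r(Z)=N_r-1$.
\end{proof}

Part (i) applies to $\Lor^p$, with $\Sigma=\{2^{-1/2}(1,y):|y|=1\}$, and to
$\mathbb S^n_+$, with $\Sigma=\{yy^\top:|y|=1\}$. In particular, for large $d$ the
number $\kappa(\B_q^d,\Lor^p)$ is the least $k$ such that every positive measure on
the unit sphere of $\R^{p-1}$ has a positive cubature formula of degree $r$ with at
most $k$ nodes on that sphere. Such numbers are not known in closed form in general,
but the following values and estimates can be derived.

\begin{corollary}[Second-order and semidefinite cones]\label{cor:values}
Let $r$ be an even integer. In (ii)--(iv), assume that $d\ge2N_r$, where $N_r$ refers
to the dimension $p$ of the cone concerned. Then:

(i) $\kappa(\B_2^d,\Lor^p)=\min\{p,d+1\}$ for all $d\ge1$;

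(ii) $\kappa(\B_q^d,\Lor^3)=r+1$;

(iii) $\binom{p-1}{r}\le\kappa(\B_q^d,\Lor^p)<\binom{p+r-1}{r}$ if $r\ge4$;

(iv) $\binom{n}{2r}\le\kappa(\B_q^d,\mathbb S^n_+)\le\binom{n+2r-1}{2r}$.
\end{corollary}

\begin{proof}
(i) The inequality $\gamma_2(\Sigma)\le p$ follows from the rank-one decomposition of
Sturm and Zhang \cite{StuZha03}, which can be seen as follows. Let $M$ be a
nonnegative combination of matrices $cc^\top$ with $c\in\Sigma$, and let
$\Delta={\rm diag}(1,-1,\dots,-1)$. The symmetric matrix $M^{1/2}\Delta M^{1/2}$ has
trace zero, so it has zero diagonal in some orthonormal basis $z_1,\dots,z_p$. The
vectors $c_i=M^{1/2}z_i$ are then real multiples of points of $\Sigma$, and
$M=\sum_ic_ic_i^\top$. Thus $\kappa\le p$.

In this case $\M_1=\{u\otimes c:u\in\Lor^{d+1},\ c\in\Lor^p\}$, so $\kappa\le d+1$ by
symmetry. The cone $\M$ has interior points in the space of $(d+1)\times p$ matrices.
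It therefore contains a matrix of rank $\min\{p,d+1\}$, which gives the lower bound.

(ii) On $\Sigma$, the forms of degree $r$ are the trigonometric polynomials of degree
at most $r$. The corresponding moments of a positive measure form a positive
semidefinite Hermitian Toeplitz matrix of order $r+1$. By the
Carath\'eodory--Fej\'er theorem \cite[Chapter 4]{GreSze58}, every such matrix arises
from an atomic measure, and the least number of atoms is its rank. Hence
$\gamma_r(\Sigma)=r+1$.

(iii), (iv) The lower bounds use a grid, in the manner of di Dio and Kummer
\cite{DioKum21}. In (iii) put $n=p-1$. On $\Sigma$, the forms of degree $r$ become
functions of $y$ on the unit sphere of $\R^n$. In (iii) they are all polynomials of
degree at most $r$, and in (iv) they are all forms of degree $2r$. In both cases they
include the function $n\sum_iy_i^4-1$. This function is nonnegative on the sphere and
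vanishes exactly on the finite set $\{\pm n^{-1/2}\}^n$. The square-free monomials of
degree $r$, respectively $2r$, are linearly independent on that set. Remark
\ref{rem:car} now gives the lower bounds. The upper bounds follow from
(\ref{eq:univ}) and from Remark \ref{rem:car}(i), respectively.
\end{proof}

The other exponents behave differently, already for the three-dimensional
second-order cone.

\begin{proposition}\label{pro:odd}
If $r\in[1,\infty)$ is not an even integer, then $\kappa(\B_q^d,\Lor^3)\ge d-r-2$.
Moreover, $\kappa(\B_1^d,\Lor^3)\ge d$.
\end{proposition}

\begin{proof}
Put $b=(1,0,0)$, $c(\theta)=(1,\cos\theta,\sin\theta)$ and
$h_j=(0,-\sin\frac{\pi j}d,\cos\frac{\pi j}d)$ for $j=1,\dots,d$. Thus
$\langle h_j,c(\theta)\rangle=\sin(\theta-\frac{\pi j}d)$.

For $q=1$, take $Ac=(\langle h_j,c\rangle)_j\in\ell^d_\infty$. The contact pairs are
$(\pm e_j,c(\frac{\pi j}d\pm\frac\pi2))$, where the $e_j$ are the coordinate vectors.
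There are finitely many of them, and their functionals span a space of dimension at
least $d$. Lemma \ref{lem:contact}(i) gives the second assertion.

Now let $r<\infty$, and put
$$
 \phi(\theta)=|\sin\theta|^r,\qquad F(\theta)=\sum_{j=1}^d\phi(\theta-\pi j/d).
$$
The function $F$ is even and has period $\pi/d$. After the $h_j$ are multiplied by
$(\max F)^{-1/r}$, Lemma \ref{lem:contact}(ii) applies with
$Z=\{c(\theta):F(\theta)=\max F\}$.

{\it Step 1: $Z$ is finite.} Near $0$ one has
$F(\theta)-F(0)=|\sin\theta|^r+\chi(\theta)$, where $\chi$ is analytic and even, with
$\chi(0)=0$. Either $\chi$ vanishes identically, or its order at $0$ is an even
integer and so differs from $r$. In both cases $F(\theta)\ne F(0)$ for small
$\theta\ne0$. Hence the maximizers of $F$ cannot accumulate at a multiple of $\pi/d$.
They cannot accumulate elsewhere, because $F$ is analytic and nonconstant on
$(0,\pi/d)$.

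Fix a maximizer $\theta_0$. All the points $\theta_0+\pi l/d$ are maximizers too. By
Remark \ref{rem:car}(i), $\kappa(\B_q^d,\Lor^3)$ is at least the rank of the circulant
matrix
$$
 \big(\phi(\theta_0+\pi(l-j)/d)\big)_{l,j=1}^d .
$$

{\it Step 2: the rank is at least $d-r-2$.} Write
$\phi(\theta)=\sum_{n\in\mathbb Z}\phi_n{\rm e}^{2{\rm i}n\theta}$. A classical beta
integral \cite[Section 5.12]{NIST10} gives
$$
 \phi_n=\phi_{-n}
 =\frac{(-1)^n\,\Gamma(r+1)}{2^r\,\Gamma(\frac r2+n+1)\,\Gamma(\frac r2-n+1)},
$$
where $\Gamma$ denotes Euler's function. By the reflection formula, for $n>r/2$ this
becomes
$$
 \phi_n=\sigma\int_0^1t^n\,d\mu(t),\qquad d\mu(t)=t^{-r/2-1}(1-t)^r\,dt,\qquad
 \sigma=-\frac{\sin(\pi r/2)}{2^r\pi}.
$$
Here $\sigma\ne0$, since $r$ is not an even integer. The formula also shows that
$\sum_n|\phi_n|<\infty$. The eigenvalues of the circulant matrix are
$$
 \lambda_k=d\sum_{n\equiv k\ ({\rm mod}\ d)}\phi_n{\rm e}^{2{\rm i}n\theta_0},
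 \qquad k=0,\dots,d-1 .
$$
Let $r/2<k<d-r/2$ and put $z={\rm e}^{2{\rm i}d\theta_0}$. Summing separately over
$n=k+md$ and $n=k-(m+1)d$, with $m\ge0$, one finds
$$
 \frac{\lambda_k}{d\,\sigma\,{\rm e}^{2{\rm i}k\theta_0}}
 =\int_0^1\left(\frac{t^k}{1-t^dz}+\frac{t^{d-k}\bar z}{1-t^d\bar z}\right)d\mu(t)
 =\alpha_k+\bar z\,\alpha_{d-k},
$$
where
$$
 \alpha_k=\int_0^1\frac{t^k-t^{2d-k}}{|1-t^dz|^2}\,d\mu(t).
$$
These integrals converge at $0$ because $k>r/2$, and at $1$ because the integrand
with respect to $dt$ is $O((1-t)^{r-1})$. For $0<t<1$, the numerator $t^k-t^{2d-k}$
is positive and strictly decreasing in $k<d$. So, if $k\ne d/2$, the numbers
$\alpha_k$ and $\alpha_{d-k}$ are positive and distinct. Since $|z|=1$, it follows
that $\lambda_k\ne0$. There are at least $d-r-2$ such indices $k$.
\end{proof}

This estimate can be transferred to a large class of cones.

\begin{definition}[Curved cone]
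The cone $C$ is {\it curved} if some linear image of $C^\oplus$ has the form
$\cone(\{1\}\times B)\subseteq\R^3$, where $B\subseteq\R^2$ is a convex body whose
boundary is, near some point, a $C^2$ curve with positive curvature.
\end{definition}

\begin{remark}\label{rem:curved}
Every non-polyhedral semialgebraic cone $C$ is curved. Indeed, the base
$\Sigma=\{c\in P:\langle e,c\rangle=1\}$ is compact, convex and semialgebraic, and it is
not a polytope. By a theorem of Klee \cite{Klee59}, a bounded convex set all of whose
planar projections are polytopes is itself a polytope. So there is a linear mapping
$\Pi:\R^p\to\R^2$ such that $B=\Pi(\Sigma)$ is not a polytope. The boundary of $B$ is
semialgebraic, hence a finite union of points and $C^2$ arcs, and not all these arcs
are straight. It remains to use the mapping $c\mapsto(\langle e,c\rangle,\Pi c)$.
\end{remark}

The next proof rests on rescaling a convex body at a point of positive curvature, a
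device of projective geometry due to Benz\'ecri \cite{Benz60}.

\begin{proposition}\label{pro:curved}
If $C$ is curved and $\dim\E<\infty$, then $\kappa(\Omega,C)\ge\kappa(\Omega,\Lor^3)$.
\end{proposition}

\begin{proof}
Let $k=\kappa(\Omega,C)$. Say that a convex cone $P'$ has property $(k)$ if every
finite sum of tensors $(1,\omega)\otimes c$, with $\omega\in\Omega$ and $c\in P'$, is a
sum of $k$ such tensors. This property passes to linear images of $P'$. By Lemma
\ref{lem:closed} and Proposition \ref{pro:red}, the cone $P$ has it, and it suffices
to prove it for $\Lor^3$.

After an affine change of coordinates, $B$ coincides near the origin with the
epigraph of a $C^2$ function $\psi$ such that $\psi(0)=\psi'(0)=0$ and $\psi''(0)=2$.
For $\epsilon>0$, the cone
$$
 P_\epsilon=\cone\{(1,x/\epsilon,y/\epsilon^2):(x,y)\in B\}
$$
has property $(k)$. Put
$$
 P_0=\{(t,x,y):y-2sx+s^2t\ge0,\ \forall s\in\R\}.
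$$
This cone is linearly isomorphic to $\mathbb S^2_+$, hence to $\Lor^3$. It is pointed,
and it is the closed convex cone generated by the points $(1,s,s^2)$. Two facts
describe the behaviour of $P_\epsilon$ as $\epsilon\downarrow0$.

(a) The distance from each point of $P_0$ to $P_\epsilon$ tends to zero. Indeed, the
points with this property form a closed convex cone. That cone contains
$(1,s,s^2)=\lim_{\epsilon\downarrow0}(1,s,\psi(\epsilon s)/\epsilon^2)$.

(b) Every cluster point of elements of $P_\epsilon$ belongs to $P_0$. Indeed, for
fixed $s$ and small $\epsilon$, the tangent line to $B$ at
$(\epsilon s,\psi(\epsilon s))$ gives
$$
 y-\frac{\psi'(\epsilon s)}{\epsilon}\,x
 +\left(s\,\frac{\psi'(\epsilon s)}{\epsilon}
 -\frac{\psi(\epsilon s)}{\epsilon^2}\right)t\ge0,\quad\forall(t,x,y)\in P_\epsilon .
$$
In the limit this becomes $y-2sx+s^2t\ge0$.

Let $T$ be a finite sum of tensors $(1,\omega)\otimes c$ with $c\in P_0$, and let
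$\epsilon_n\downarrow0$. By (a) and property $(k)$, $T$ is the limit of sums
$\sum_{i=1}^k(1,\omega_{i,n})\otimes c_{i,n}$ with $c_{i,n}\in P_{\epsilon_n}$. In
particular, $\sum_ic_{i,n}$ converges. If the $c_{i,n}$ were unbounded, dividing by
$\max_i|c_{i,n}|$ and using (b) would produce elements of $P_0$, not all zero, with
sum zero. This is impossible, as $P_0$ is pointed. So all $c_{i,n}$ and
$\omega_{i,n}$ converge along a subsequence, and by (b) $T$ is a sum of $k$ tensors
of the required form. Thus $P_0$, and with it $\Lor^3$, has property $(k)$.
\end{proof}

\begin{theorem}[Dichotomy for the scenario number]\label{thm:dich}
Let $C\subseteq\R^p$ be a curved cone, for instance a non-polyhedral semialgebraic
one, and let $1\le q\le\infty$.

(i) If $r$ is an even integer, then
$$
 r+1\le\sup_d\kappa(\B_q^d,C)\le\binom{p+r-1}{r}-1 .
$$

(ii) If $r$ is finite and is not an even integer, then
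$$
 d-r-2\le\kappa(\B_q^d,C)\le p(d+1),\quad\forall d\ge1 .
$$

(iii) If $r=\infty$, then $d\le\kappa(\B_1^d,C)\le p(d+1)$ for all $d\ge1$.

\noindent Hence the number of scenarios is bounded independently of $d$ if and only if
$q=2m/(2m-1)$ for some positive integer $m$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper} in case (i), and from Lemma
\ref{lem:closed} and Proposition \ref{pro:red} in the other cases. The lower bounds
follow from Proposition \ref{pro:curved}, combined with Corollary
\ref{cor:values}(ii) or with Proposition \ref{pro:odd}.
\end{proof}

No lower bound is claimed here for non-polyhedral cones that are not curved. By
Remark \ref{rem:curved}, such cones are never semialgebraic.

\section{Dimension-free bounds via polynomial dependence}\label{s5}

It is natural to ask whether a dimension-free bound can hold for some reason
unrelated to polynomials. For analytic norms it cannot. In this section
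$\dim\E\ge2$, and the norm of $\E$, denoted by $\nu$, is assumed to be Fr\'echet
differentiable away from the origin.

\begin{definition}[Polynomial order]
The norm $\nu$ has {\it polynomial order at most $s$} if there exist continuous
polynomials $R_1,\dots,R_s$ on $\E$, with $\deg R_j\le j$, and a dense open set
$O\subseteq\E\setminus\{0\}$ such that
$$
 \D\nu(u)\in\spn\{\D R_1(u),\dots,\D R_s(u)\},\quad\forall u\in O .
$$
\end{definition}

This is the differential form of the statement that $\nu$ is a function of
$R_1,\dots,R_s$. For example, the norm $\|\cdot\|_2+\|\cdot\|_4$ on $\R^d$ has polynomial
order at most $4$ for every $d$. It corresponds to $\Omega=\B_2^d+\B_{4/3}^d$.

\begin{theorem}[Characterization for analytic norms]\label{thm:analytic}
(i) If $\nu$ has polynomial order at most $s$, then for every $p$ and every cone
$C\subseteq\R^p$,
$$
 \kappa(\Omega,C)\le p\left(1+\binom{p+s}{p+1}\right).
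$$
(ii) Suppose that $\nu$ is real-analytic on $\E\setminus\{0\}$ and that
$\kappa(\Omega,C)\le k$ for every cone $C\subseteq\R^3$. Then $\nu$ has polynomial
order at most $k$.
\end{theorem}

\begin{proof}
(i) Use the notation of Section \ref{s3} with $r=2$, so that $J(u)=\nu(u)\D\nu(u)$
for $u\ne0$. For any $A\in\mathcal L(\R^p,\E)$, the mapping $c\mapsto\D R_j(Ac)$ is a
polynomial of degree at most $j-1$ in $p$ variables. Hence the values of these $s$
mappings span a space of dimension at most
$$
 M=\sum_{j=1}^s\binom{p+j-1}{p}=\binom{p+s}{p+1}.
$$
The set $J(A\R^p)$ also spans a space of dimension at most $M$. To see this, suppose
that $J(Ac_0),\dots,J(Ac_M)$ are linearly independent. Each $c_i$ is nonzero, so
$\{A':A'c_i\in O\}$ is open and dense in $\mathcal L(\R^p,\E)$. As $J$ is continuous,
there is an $A'$ such that all $A'c_i$ lie in $O$ and the $J(A'c_i)$ are still
independent. This contradicts the preceding count for $A'$.

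By (\ref{eq:theta1}), $\Theta_a(\Sigma)$ therefore spans a space of dimension at most
$p(1+M)$, for every $a\in\Q_0$ and every generating set $\Sigma$. The assertion follows
from (\ref{eq:upper}).

(ii) {\it Step 1: for each two-dimensional subspace $V\subseteq\E$, the set
$\D\nu(V\setminus\{0\})$ spans a subspace of $\E^*$ of dimension at most $k$.}

The norm is strictly convex. Otherwise it would be constant on a segment of a line
missing the origin, and then on the whole line by analyticity. Let
$u_1,\dots,u_n\in V$ be unit vectors such that the $\D\nu(u_i)$ are linearly
independent. In $\R\times V\cong\R^3$ take
$$
 P=\cone\{(1,u_i):i=1,\dots,n\},\qquad C=P^\oplus,\qquad b=(1,0),\qquad A(t,u)=u .
$$
By strict convexity and differentiability, the contact pairs are exactly
$(\D\nu(u_i),(1,u_i))$, $i=1,\dots,n$. Their functionals are linearly independent, so
Lemma \ref{lem:contact}(i) gives $n\le k$.

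{\it Step 2: construction of the polynomials.} For $u\ne0$, $v\in\E$ and $j\ge0$ put
$$
 W_j(u,v)=\frac{d^j}{dt^j}\D\nu(u+tv)\Big|_{t=0}
 =\D^{j+1}\nu(u)[v,\dots,v,\cdot\,]\in\E^* .
$$
Let $s$ be the largest integer such that $W_0,\dots,W_{s-1}$ are linearly independent
at some point $(u_0,v_0)$. By Step 1, $1\le s\le k$. Define
$$
 R_j(u)=\tfrac1j\,\D^j\nu(u_0)[u-u_0,\dots,u-u_0],\qquad j=1,\dots,s .
$$
Then $\D R_j(u_0+v)=W_{j-1}(u_0,v)$. Let $O$ consist of the points $u_0+v$ such that
$v\notin\R u_0$ and $W_0(u_0,v),\dots,W_{s-1}(u_0,v)$ are linearly independent. This
set is open. It is also dense, because independence is ensured by the nonvanishing
of a determinant that is polynomial in $v$ and nonzero at $v_0$.

Fix $u_0+v\in O$. The curve $w(t)=\D\nu(u_0+tv)$ is analytic on $\R$, and
$w^{(j)}(t)=W_j(u_0+tv,v)$. For small $t$, the vectors $w(t),\dots,w^{(s-1)}(t)$ are
linearly independent. By the maximality of $s$,
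$$
 w^{(s)}(t)=\sum_{j=0}^{s-1}\beta_j(t)\,w^{(j)}(t),
$$
where the $\beta_j$ are continuous by Cramer's rule. Suppose that $z\in\E$ is
annihilated by $w(0),\dots,w^{(s-1)}(0)$. Then $\langle w(\cdot),z\rangle$ solves this
linear differential equation with zero initial data. So it vanishes near $0$, and
hence on $\R$ by analyticity. Thus $w(1)=\D\nu(u_0+v)$ vanishes on the common kernel
of $\D R_1(u_0+v),\dots,\D R_s(u_0+v)$, and therefore belongs to their span.
\end{proof}

\begin{corollary}[Three-dimensional cones control all cones]
Let $\nu$ be real-analytic away from the origin. If $k$ scenarios suffice for every
cone in $\R^3$, then $p\big(1+\binom{p+k}{p+1}\big)$ scenarios suffice for every cone
in $\R^p$, whatever the dimensions of $\E$, $\X$ and $\Y$ are.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:analytic}(ii) and then Theorem \ref{thm:analytic}(i).
\end{proof}

\begin{thebibliography}{99}

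\bibitem{ADGJR26} Aliaga R.J., Dantas S., Guerrero-Viu J., Jung M., Rold\'an \'O.:
{\it Integral representations of projective norm-attaining tensors}.
arXiv:2602.23796 (2026).

\bibitem{BecBen09} Beck A., Ben-Tal A.:
{\it Duality in robust optimization: primal worst equals dual best}.
Oper. Res. Lett. \textbf{37} (2009), 1--6.

\bibitem{BenNem98} Ben-Tal A., Nemirovski A.:
{\it Robust convex optimization}. Math. Oper. Res. \textbf{23} (1998), 769--805.

\bibitem{Benz60} Benz\'ecri J.-P.:
{\it Sur les vari\'et\'es localement affines et localement projectives}.
Bull. Soc. Math. France \textbf{88} (1960), 229--332.

\bibitem{BoCoRo98} Bochnak J., Coste M., Roy M.-F.:
{\it Real algebraic geometry}. Springer, Berlin, 1998.

\bibitem{CheDjo13} Chen L., Djokovi\'c D.\v Z.:
{\it Dimensions, lengths and separability in finite-dimensional quantum systems}.
arXiv:1206.3775 (2012).

\bibitem{DioKum21} di Dio P.J., Kummer M.:
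{\it The multidimensional truncated moment problem: Carath\'eodory numbers from
Hilbert functions}. Math. Ann. \textbf{380} (2021), 267--291; arXiv:1903.00598.

\bibitem{Ekel74} Ekeland I.:
{\it On the variational principle}. J. Math. Anal. Appl. \textbf{47} (1974), 324--353.

\bibitem{GreSze58} Grenander U., Szeg\H o G.:
{\it Toeplitz forms and their applications}. University of California Press,
Berkeley, 1958.

\bibitem{Hild05} Hildebrand R.:
{\it Cones of ball-ball separable elements}. arXiv:quant-ph/0503194 (2005).

\bibitem{HirLem01} Hiriart-Urruty J.-B., Lemar\'echal C.:
{\it Fundamentals of convex analysis}. Springer, Berlin, 2001.

\bibitem{JeyLi10} Jeyakumar V., Li G.Y.:
{\it Strong duality in robust convex programming: complete characterizations}.
SIAM J. Optim. \textbf{20} (2010), 3384--3407.

\bibitem{John48} John F.:
{\it Extremum problems with inequalities as subsidiary conditions}.
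Studies and essays presented to R. Courant, 187--204, Interscience, New York, 1948.

\bibitem{Klee59} Klee V.:
{\it Some characterizations of convex polyhedra}. Acta Math. \textbf{102} (1959),
79--107.

\bibitem{KurLee12} Kuroiwa D., Lee G.M.:
{\it On robust multiobjective optimization}. Vietnam J. Math. \textbf{40} (2012),
305--317.

\bibitem{Neym84} Neyman A.:
{\it Representation of $L_p$-norms and isometric embedding in $L_p$-spaces}.
Israel J. Math. \textbf{48} (1984), 129--138.

\bibitem{OkHaFu12} Okuno T., Hayashi S., Fukushima M.:
{\it A regularized explicit exchange method for semi-infinite programs with an
infinite number of conic constraints}. SIAM J. Optim. \textbf{22} (2012), 1009--1028.

\bibitem{NIST10} Olver F.W.J., Lozier D.W., Boisvert R.F., Clark C.W. (eds.):
{\it NIST handbook of mathematical functions}. Cambridge University Press,
Cambridge, 2010.

\bibitem{PelTom88} Pe\l czy\'nski A., Tomczak-Jaegermann N.:
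{\it On the length of faithful nuclear representations of finite rank operators}.
Mathematika \textbf{35} (1988), 126--143.

\bibitem{Rezn92} Reznick B.:
{\it Sums of even powers of real linear forms}. Mem. Amer. Math. Soc. \textbf{96}
(1992), no. 463.

\bibitem{Soys73} Soyster A.L.:
{\it Convex programming with set-inclusive constraints and applications to inexact
linear programming}. Oper. Res. \textbf{21} (1973), 1154--1157.

\bibitem{StuZha03} Sturm J.F., Zhang S.:
{\it On cones of nonnegative quadratic functions}. Math. Oper. Res. \textbf{28}
(2003), 246--267.

\bibitem{Uder21} Uderzo A.:
{\it On some efficiency conditions for vector optimization problems with uncertain
cone constraints: a robust approach}. arXiv preprint, January 2021.

\bibitem{ZGSGL15} Zhang X., Grammatico S., Schildbach G., Goulart P., Lygeros J.:
{\it On the sample size of random convex programs with structured dependence on the
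uncertainty}. Automatica \textbf{60} (2015), 182--188; extended version
arXiv:1502.00803.

\end{thebibliography}
\end{document}
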